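# COMPLEMENTARITY PROBLEMS WITH PRESCRIBED PIVOTING GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Todd's bounded form of the linear complementarity problem, and in a bimatrix game, each of the $d$ labels pairs off the complementary solutions by almost complementary paths. These pairings form a graph, which Shapley's index shows to be bipartite. We ask what else must be true of it. For large $d$ the answer is nothing, provided the graph has at most $cd^2/\log d$ nodes, where $c>0$ is an absolute constant. Every bipartite system of $d$ pairings of this size arises, label for label, from a non-degenerate problem of order $d-1$, and from a non-degenerate game (not square) with $d$ pure strategies in all. The bound is best possible up to the constant: almost no system on $3d^2/\log_2 d$ or more nodes arises. Larger graphs do arise if they are computed by small circuits. It follows that Todd's search can need exponentially many restarts however the labels are chosen, and that deciding whether it succeeds is PSPACE-complete.

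## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem (LCP) asks for a solution of

$$w=Mz+q,\qquad w,z\ge 0,\qquad w^Tz=0. \tag{1}$$

Lemke's algorithm [9] pivots in the larger system

$$w=ez_0+Mz+q,\qquad w,z,z_0\ge 0, \tag{2}$$

where $e$ is a vector of ones, and gives up if it meets a ray. Todd [18] removed the rays by passing to

$$w_0=k-z_0-e^Tz,\qquad w=ez_0+Mz+q,\qquad w,z,w_0,z_0\ge 0, \tag{3}$$

where $k$ exceeds $z_0+e^Tz$ at every basic solution of (2). In the same spirit he based the Lemke-Howson algorithm [10], for a game with positive payoff matrices $A,B$, on

$$(I,A)u=e,\qquad (B^T,I)v=e,\qquad u,v\ge 0. \tag{4}$$

In either case the solutions form a polytope, and the variables fall into $d$ pairs $(w_\ell,z_\ell)$ or $(u_\ell,v_\ell)$, indexed by *labels* $\ell=0,\ldots,d-1$. For (3), $d=n+1$. For (4), $d$ is the total number of pure strategies, which may be numbered in any order. We consider only *non-degenerate* systems, in which every solution has at least as many positive variables as there are equations.

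A solution is *complementary* if every pair contains a zero, and *$\ell$-almost complementary* ($\ell$-a.c.) if every pair except perhaps the $\ell$-th does. One complementary solution, the *initial* one, is known in advance. In (3) it has $z_0=k$ and $z=0$, and in (4) it uses only the identity columns. The other complementary solutions of (4) give the Nash equilibria. Those of (3) with $z_0=0$ are called *desirable*, and give the solutions of (1).

The $\ell$-a.c. vertices and edges of the polytope form paths and cycles, and the ends of the paths are the complementary solutions. Todd's graph $G$ is the union of these over all $\ell$. Discard the cycles and replace each path by a single edge labeled $\ell$. We call the result the *reduced graph*.

Lemke's algorithm follows the edge labeled $0$ from the initial solution. Todd's algorithm 1 explores the whole component of that solution. His algorithm 2 follows the labels $0,1,\ldots,n$ in rotation, and gives up if a round ends at the initial solution. Both stop on reaching a desirable solution. What these methods can achieve is therefore decided by the reduced graph, and we ask: *which labeled graphs occur?*

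One restriction is known. The two ends of a path have opposite index, so the graph is bipartite [15, 19, 20]. Particular examples show that some equilibria need not be adjacent to the initial solution [1, 17], and that the graph can be disconnected (Wilson's game in [15], and Example 2 of [18]).

The closest general constructions control less than the graph. Savani and von Stengel [14] make all paths from the initial solution long. Goldberg, Papadimitriou and Savani [6] make the far ends of all those paths PSPACE-hard to find. Kontogiannis, Panageas, Pollatos and Yan [8] put the equilibria of a non-degenerate game in one-one correspondence with the solutions of an End-of-Line instance, with prescribed indices; they credit the one-one correspondence also to Ghosh, Goldberg and Hollender. We know of no earlier result that prescribes where every label leads from every solution.

In §2 we state the question precisely and reduce it to one about pairs of bounded systems. In §3 and §4 we show that a bipartite system of pairings occurs whenever it is computed by a circuit that is small compared with $d$. The difficulty is that the variables which simulate the circuit carry labels too, and each of these labels must produce its own prescribed pairing. We arrange for the system to discover which label has been dropped and pass that label to the circuit.

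In §5 we prove the main result, Theorem 4. For large $d$, every bipartite system of $d$ pairings on at most $cd^2/\log d$ nodes occurs, and almost none on at least $3d^2/\log d$ nodes does. (Logarithms are to base 2.) We then draw consequences for Todd's algorithms. In §6 we discuss the limits of these results.

## 2. The Graphs

We use the following result, due to Shapley [15] for games. See [19], and for this form [20, Theorem 3 and Proposition 4].

**Theorem 1.** The complementary solutions of a non-degenerate system (3) or (4) can be given signs so that the two ends of every $\ell$-a.c. path, for every $\ell$, have opposite signs.

Accordingly, a *diagram* with $d$ labels and $N$ nodes ($N\ge2$ even) is a list $\pi_0,\ldots,\pi_{d-1}$ of involutions of $\{0,\ldots,N-1\}$, each interchanging the even and the odd nodes. A *marking* is a map $\mu$ from the nodes to $\{0,1\}$ with $\mu(0)=0$.

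A non-degenerate system (3) or (4) *realizes* the diagram if its complementary solutions can be numbered $0,\ldots,N-1$, with the initial one numbered $0$, so that the $\ell$-a.c. path from $t$ ends at $\pi_\ell(t)$ for all $\ell$ and $t$. No extra solutions and no extra labels are allowed. A system (3) realizes the marking too if its desirable solutions are those with $\mu(t)=1$. By Theorem 1, every non-degenerate system realizes some diagram.

The special forms of (3) and (4) impose no restriction. We have:

**Lemma 1.** Suppose we are given two bounded non-degenerate systems, in non-negative vectors $u\in R^d$ and $v\in R^d$ respectively, with $d$ equations in all. Let $(u^*,v^*)$ be a complementary solution with $u_0^*>0$.

a) There is a non-degenerate game (4) with the same reduced graph, in which $(u^*,v^*)$ becomes the initial solution.

b) There is a non-degenerate system (3) with $n=d-1$ and the same reduced graph, in which $(u^*,v^*)$ becomes the initial solution and the solutions with $u_0=0$ become the desirable ones.

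For rational data both can be found in polynomial time.

*Proof.* The reduced graph depends only on which variables vanish at each vertex.

For (a), solve each system for the variables that are positive in $(u^*,v^*)$, and scale these to have value 1 there. This gives the form (4), except that $A$ and $B$ need not be positive. Let $A'$ be $A$ with a constant $\rho>0$ added to every entry, and let $u^2$ be the part of $u$ that multiplies $A$. The map $u\mapsto u/(1+\rho e^Tu^2)$ takes solutions for $A$ to solutions for $A'$ and preserves zeros.

This map is a bijection. Indeed $(I,A')u=e$ gives $(I,A)u=(1-\rho e^Tu^2)e$. The factor on the right is positive, since otherwise $u^2\neq0$ and $Au^2\le0$, contradicting boundedness. Take $\rho$ large, and treat $B$ likewise.

For (b), let $P$ be the polytope of pairs $(u,v)$. As $P$ is bounded, the cone it generates is the set of non-negative points of its linear span, which has dimension $d+1$. Put $z_0=u_0$ and $h=v_0$. For $\ell\ge1$ let $z_\ell$ be the variable of label $\ell$ that vanishes at $(u^*,v^*)$, and $w_\ell$ the other one. Then $z_0,z,h$ are coordinates on the span. The coefficient of $z_0$ in each $w_\ell$ is positive, so after scaling the $w_\ell$ we have
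$$w=ez_0+Mz+qh.$$

The section $h=1$ of the cone is a system (2). Its vertices correspond to the vertices of $P$ with $h>0$. Its unbounded edges correspond to the edges of $P$ with just one end in $h=0$, and hence, by non-degeneracy, to the vertices of $P$ with $h=0$. The extra constraint in (3) cuts each unbounded edge once and creates no other vertex. So the vertices of (3) have the same zeros as those of $P$, with $w_0$ in place of $h$. Cramer's rule supplies a $k$ of polynomial length. ∎

## 3. The Circuit

A *circuit* has real inputs and a sequence of *gates*. Each gate takes the value $\alpha^+=\max(\alpha,0)$, where its *argument* $\alpha$ is a rational affine function of the inputs and of earlier gates. The outputs are rational affine functions of the inputs and gates. A circuit *computes* a marked diagram if it returns $\pi_\ell(t)$ and $\mu(t)$ on input $(\ell,t)$, for every label $\ell$ and node $t$.

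In this section and the next we fix such a circuit, with $g_0$ gates, and write $\Pi$ for its first output. Put $m=\lceil\log N\rceil$ and $L=2N$.

The following operations are always implemented by exactly these formulae:

$$\min(x,x')=x-(x-x')^+,\qquad \operatorname{sat}(x)=x^+-(x-1)^+,$$
$$\operatorname{clip}(x,\tau)=\min(\tau,x)^+-\min(\tau,-x)^+. \tag{5}$$

Thus $\operatorname{clip}(x,\tau)$ is $0$ if $\tau\le0$, and is otherwise the point of $[-\tau,\tau]$ nearest to $x$. We need three further devices. The first two are familiar from the theory of neural networks [4, 16].

*Rounding.* Given $a$, put $a_m=a$ and, for $r=m-1,\ldots,0$,
$$\beta_r(a)=\operatorname{sat}\big(2(a_{r+1}-2^r)+\tfrac32\big),\qquad a_r=a_{r+1}-2^r\beta_r(a).$$
Let $[a]=\sum_r2^r\beta_r(a)$. Always $0\le[a]\le L$. If $a$ is within $\frac14$ of an integer $t$ with $0\le t<2^m$, then the $\beta_r(a)$ are the binary digits of $t$, and $[a]=t$.

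*A sawtooth.* Put $x_m=a$ and $x_{r-1}=\min(x_r,\,2^r-1-x_r)$ for $r=m,\ldots,1$. Let $S(a)=\min(x_0,\,N-\frac12-a)$. Then:

(S1) $S(a)=(-1)^t(a-t)$ if $|a-t|\le\frac12$ for a node $t$.

(S2) $S(a)\le-\frac14$ for all other $a$, and always $S(a)\le\min(a,N-a)$.

(S3) If $a$ is within $\frac14$ of a node, every gate of $S$ has an argument of absolute value at least $\frac12$.

To see this, note that each step folds the line at a half-integer. It maps a unit interval centered at an integer onto another, and reverses it exactly when the parity of the center changes. Hence $x_0=(-1)^t(a-t)$ whenever $|a-t|\le\frac12$ for an integer $0\le t<2^m$. Also $x_0\le\min(a,2^m-1-a)$. The three statements follow. For (S2), observe that if $N<2^m$ and $|a-N|\le\frac12$, the two terms of the last minimum add up to $-\frac12$.

*Codes for labels.* Write $\ell=9\ell_2+3\ell_1+\ell_0$ with $\ell_1,\ell_0\in\{0,1,2\}$. The 0-1 vector $\kappa(\ell)$ consists of $\lceil\log d\rceil$ binary digits for $\ell_2$, then two digits for $\ell_1$ and two for $\ell_0$, where
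$$0,\ 1,\ 2\quad\text{are written}\quad 11,\ 10,\ 01. \tag{6}$$
A vector $p$ *spells* $\ell$ if $p_r=0$ wherever $\kappa(\ell)_r=0$, and $p_r\ge\frac16$ elsewhere. In that case $\operatorname{sat}(6p_r)=\kappa(\ell)_r$. Since $\ell$ is an affine function of $\kappa(\ell)$, a circuit $\lambda(p)$ with $O(\log d)$ gates returns $\ell$ whenever $p$ spells $\ell$.

Now define a circuit with inputs $a,b,s,p$ and outputs $H_1,H_2$ by

$$\begin{aligned}
E&=\min\big([a],\ \Pi(\lambda(p),[a])\big)^+,\\
D&=\min\big(a-[b],\ \Pi(\lambda(p),[b])-a\big)-N(s-3)^+,\\
\Phi&=D-2\operatorname{clip}(D,L\beta_0(b)),\\
H_1&=\min\big(5-s,\ S(a)+\operatorname{clip}(\Phi-S(a),L(s-2))\big),\\
H_2&=b-\operatorname{clip}(E,L(s-1))+\operatorname{clip}(E-[b],L(s-2)).
\end{aligned}\tag{7}$$

Note that always $0\le E\le L$. It helps to think of $s$ as time. Until time 1 the zeros $(a,b)$ of $H$ are the points $(t,0)$, one for each node. By time 2 each has risen to a height equal to the smaller end of its edge labeled $\ell$. After time 3 the two zeros at each height move together, and they meet before time 4. We need this in a form that tolerates errors.

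**Lemma 2.** Let $f<f'=\pi_\ell(f)$. Suppose $(a,b,s,p)$ traces a continuous curve on which $s\ge0$, $|H_1|\le\frac18$, $|H_2|\le\frac18$, and $p$ spells $\ell$ whenever $s\ge1$. If the curve starts with $s=0$ and $|a-f|\le\frac18$, then $a$ is within $\frac18$ of $f$ or $f'$ whenever $s=0$.

*Proof.* Let $b(s)=\min(f,L(s-1)^+)$. Let $T$ be the union of the following closed sets of points $(a,b,s)$:

$$\begin{aligned}
T_1&:\quad 0\le s\le3,\quad a\text{ within }\tfrac14\text{ of }f\text{ or }f',\quad |b-b(s)|\le\tfrac14;\\
T_2&:\quad 3\le s\le4,\quad f-\tfrac14\le a\le f'+\tfrac14,\quad |b-f|\le\tfrac14.
\end{aligned}$$

The curve starts in $T$, because $H_2=b$ when $s=0$. Consider any point of the curve in $T$. There $5-s\ge1$, so $H_1$ equals the second term of its minimum. We claim that

$$H=(S(a),\ b-b(s))\ \text{ in }T_1,\qquad H=((-1)^fD,\ b-f)\ \text{ in }T_2. \tag{8}$$

For $s\le1$ the three clips displayed in $H_1$ and $H_2$ vanish. For $s\ge1$ we have $\lambda(p)=\ell$, so $E=f$ in $T_1$. This proves (8) for $s\le2$.

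For $s\ge2$ we have $[b]=f$. Hence
$$D=\min(a-f,\,f'-a)-N(s-3)^+,\qquad |D|\le N+\tfrac14,\qquad \Phi=(-1)^fD.$$
In $T_1$ this gives $\Phi=S(a)$, by (S1) and *because $f$ and $f'$ have opposite parities*. So the two clips with threshold $L(s-2)$ are applied to $0$. In $T_2$ all three thresholds are at least $L$, and the quantities clipped are at most $L$ in absolute value, so clipping does not change them. This proves (8).

It follows that the point is interior to $T$, relative to the half-space $s\ge0$. For $s<3$ this is immediate from (8). For $s=3$, the bound $|D|\le\frac18$ puts $a$ within $\frac18$ of $f$ or $f'$, and $|b-f|\le\frac18$. For $s>3$ we have $|b-f|\le\frac18$, $f-\frac18\le a\le f'+\frac18$, and $N(s-3)\le\frac12(N-1)+\frac18$, so $s<4$.

The part of the curve lying in $T$ is thus both open and closed, and the curve never leaves $T$. Now apply (8) at $s=0$. ∎

We finish the circuit by adding one more input $\sigma$ and four gates whose values are not used. Their arguments are
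$$\mu([a])-\tfrac12,\qquad \sigma-\tfrac12,\qquad a,\qquad b,$$
where $\mu([a])$ comes from a third copy of the given circuit, with input $(0,[a])$. The total number of gates is
$$g=3g_0+O(\log dN).$$
Name the gates $0,\ldots,g-1$ so that these four are $0,1,2,3$. The names need not follow the order of evaluation.

An *$\epsilon$-evaluation* at given inputs assigns to each gate a value within $\epsilon$ of the positive part of its argument, the argument being calculated from the assigned values. Errors grow by at most a fixed factor at each gate, whatever the inputs. So we can fix $\epsilon\in(0,\frac1{16})$ such that in every $\epsilon$-evaluation all arguments, gate values and outputs are within $\frac1{16}$ of the exact ones. Fix also a bound $\Lambda$ on the absolute values of the exact arguments when all inputs lie in $[-8L,8L]$. Both numbers can be computed in polynomial time.

## 4. The Bimatrix Game Construction

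Assume $d\ge18g$. We build two systems to which Lemma 1 applies. A gate is represented by a complementary pair, as in [12], and the second system is a modification of the cube used in imitation games [11].

Each gate is evaluated twice and the results are compared. This is a standard way of detecting faults, and two copies of a game are used in [6] so that one of them escapes the dropped label. Here we must also identify that label.

There are $6g$ *cells*. Gate $\gamma$ owns cells $6\gamma,\ldots,6\gamma+5$. Cells $6\gamma$ and $6\gamma+3$ are *workers*, each the *twin* of the other. A worker $j$ has two *sensors*, $j+1$ and $j+2$, each the *partner* of the other. Cell $i$ owns three labels, whose variables we name as follows.

| label $\ell$ | $3i$ | $3i+1$ | $3i+2$ |
|---|---|---|---|
| $u_\ell$ | $W_i$ | $Z_i$ | $U_i$ |
| $v_\ell$ | $y_i$ | $1-y_i$ | $V_i$ |

The labels $\ell\ge18g$ are *spare*.

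**The first system.** The *reporting variables* are the $Z_i$ of the sensors, all the $U_i$, and the spare $u_\ell$. Define the linear forms

$$s=\sum_{\text{reporting}}u_\ell,\qquad p=\sum_{\text{reporting}}u_\ell\,\kappa(\ell),\qquad \sigma=\sum_{\text{sensors}}Z_i,\qquad R=\sum_{\text{workers}}(Z_j+W_j).$$

Let $a,b$ be unrestricted variables. Write $\hat\alpha_\gamma$, $\hat H_1$, $\hat H_2$ for the argument of gate $\gamma$ and the two outputs when the inputs are $a,b,s,p,\sigma$ and the value of each gate $\gamma'$ is replaced by $Z_{6\gamma'}$. These are affine in $u,a,b$. Put

$$K=7/\epsilon,\qquad \eta=1/(20K),\qquad \delta=1/(12g(\Lambda+1)).$$

The first system consists of $u\ge0$ and

$$Z_j-W_j=\hat\alpha_\gamma+\eta_j\qquad(j=6\gamma,\ 6\gamma+3), \tag{9}$$
$$Z_i-W_i=K(Z_j-Z_{j'})-1+\delta R+\eta_i\qquad(i\text{ a sensor of }j,\ \ j'\text{ the twin of }j), \tag{10}$$
$$\hat H_1=\eta',\qquad \hat H_2=\eta''. \tag{11}$$

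The constants $\eta_i,\eta',\eta''$ lie in $(0,\eta)$. Equations (9) for gates 2 and 3 allow $a$ and $b$ to be eliminated, leaving $6g$ equations in $u$.

**The second system.** For a worker $j$ let $X_j=(1-y_j)+(1-y_{j+1})+(1-y_{j+2})$. For a sensor $i$ with partner $i'$ let $X_i=(1-y_i)+y_{i'}$. The second system consists of $v\ge0$ and

$$v_{3i}+v_{3i+1}=1,\qquad V_i=(2-y_6-y_9)+X_i-\theta_i,\qquad v_\ell=1\ \ (\ell\text{ spare}), \tag{12}$$

where $0<\theta_i<1$. It is bounded and has $d-6g$ independent equations. Note that cells 6 and 9 are the workers of the gate with argument $\sigma-\frac12$.

**Non-degeneracy.** Choose $\eta_i,\eta',\eta''$ so that the constant column of (9)-(11) lies in no proper subspace spanned by columns of coefficients. Then every solution has at least $6g+2$ non-zero variables, and so at least $6g$ positive $u_\ell$. Solutions exist by Lemma 5 below, so the equations are independent.

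Regard the second system as a set of inequalities in $y$. The bounds $0\le y_i\le1$ that are tight at any one point are independent. A dependence among tight inequalities therefore involves some $V_i$, and imposes a non-trivial affine equation on $\theta$. Choose $\theta$ to satisfy none of these finitely many equations.

For both purposes it suffices to take the constants to be distinct positive powers of one small rational number. That number must avoid the roots of non-zero polynomials whose coefficients have polynomial length, so it can be given polynomial length.

**Lemma 3.** The first system is bounded. At any solution for which at most one cell has $Z_iW_i>0$:

a) the exact outputs (7) satisfy $|H_1|,|H_2|\le\frac18$;

b) if a worker $j$ has $Z_jW_j=0$, then the right side of (10) is negative for both its sensors.

*Proof.* By (5), $\hat H_1$ is $5-s$ minus a non-negative variable. So $s\le5$ at every solution, which bounds the reporting variables. Then (10) gives $K(Z_j-Z_{j'})+\delta R\le6$, and the same with $j$ and $j'$ interchanged. Hence
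$$|Z_j-Z_{j'}|\le 6/K,\qquad \delta R\le6.$$
This bounds the workers' variables, and (10) bounds the remaining $W_i$.

Now suppose at most one cell has $Z_iW_i>0$. At least one worker $j$ of each gate $\gamma$ then has $Z_j=(\hat\alpha_\gamma+\eta_j)^+$. Since $6/K+\eta\le\epsilon$, the values $Z_{6\gamma}$ form an $\epsilon$-evaluation, and (11) gives (a).

From (a) and $s\le5$ we get $S(a)\ge-3L-1$ and $|b|\le7L+1$. By (S2), all inputs lie in $[-8L,8L]$. So every worker has $Z_j\le\Lambda+1$ and $W_j\le2\Lambda+2$, whence $\delta R\le\frac12$. If $Z_jW_j=0$, then $Z_j=(\hat\alpha_\gamma+\eta_j)^+\le Z_{j'}+\eta$. The right side of (10) is then at most $K\eta-\frac12+\eta<0$. ∎

The next lemma says that the systems report the dropped label. It applies to all solutions, basic or not.

**Lemma 4.** If $(u,v)$ is $\ell$-a.c. and $s\ge1$, then $p$ spells $\ell$. If $(u,v)$ is complementary, then $s=0$.

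*Proof.* Call cell $i$ *sound* if $W_iy_i=Z_i(1-y_i)=0$. At most one cell is not sound. A sound cell has $Z_iW_i=0$, so Lemma 3 applies. Moreover, a sound cell has $Z_i=y_i=0$ if $Z_i-W_i<0$, and $y_i=1$ if $Z_i>0$.

One of cells 6 and 9 is sound. If $\sigma\le\frac25$, that cell has $y=0$ by (9), and so every $V_i$ is positive. Thus:

(∗) If $\sigma\le\frac25$, all the $U_i$ and all spare variables of $u$ vanish, except possibly $u_\ell$. At a complementary solution there is no exception.

Suppose first that $Z_iW_i=0$ for every cell. By Lemma 3(b), $\sigma=0$. By (∗), $p=s\kappa(\ell)$, and $s=0$ if the solution is complementary.

Suppose now that $Z_i W_i>0$ for some cell $i$, and that $s\ge1$. Then either $\ell=3i$ and $y_i=1$, or $\ell=3i+1$ and $y_i=0$. All other cells are sound, and the spare variables of $u$ vanish. Let $F=\{i\}$ if $i$ is a sensor, and $F=\{i+1,i+2\}$ if $i$ is a worker. By Lemma 3(b), every sensor $h$ outside $F$ has $Z_h=y_h=0$.

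We have $\sigma>\frac25$, since otherwise (∗) would give $s=\sigma<1$. If $i$ is a worker, (10) shows that $Z_{i+1}$ and $Z_{i+2}$ differ by at most $\eta\le\frac1{20}$. In either case, then, $Z_h>\frac16$ for each $h\in F$. In particular, if $i$ is a worker then $y_{i+1}=y_{i+2}=1$.

Next, $X_h\ge1$ for every cell $h\ne i$. There are three possibilities.

- If $h$ is a worker, one of its sensors lies outside $F$ and has $y=0$.
- If $h$ is a sensor outside $F$, then $y_h=0$.
- If $h\in F$, then $i$ is a worker, and the partner of $h$ has $y=1$.

So $V_h>0$ and $U_h=0$ for all $h\neq i$.

If $\ell=3i+1$, then $y_i=0$, so $X_i\ge1$ and $U_i=0$ as well. If $\ell=3i$, then $X_i=0$, and $V_i\ge0$ forces $y_6<1$ or $y_9<1$. The cell concerned is not $i$, because $y_i=1$. It is therefore sound and has $Z=0$, so (9) gives $\sigma\le\frac12$. Hence $U_i=s-\sigma\ge\frac12$.

The non-zero reporting variables are thus the $Z_h$ for $h\in F$, together with $U_i$ exactly when $\ell=3i$. Each exceeds $\frac16$, and all their labels have the same $\ell_2$ as $\ell$ does. In (6), the support of the code for 0 is the union of the supports for 1 and 2. Applying this to $\ell_1$ and to $\ell_0$ shows that the supports of their codes have as union the support of $\kappa(\ell)$. So $p$ spells $\ell$. ∎

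**Lemma 5.** For each node $t$ there is exactly one complementary solution with $|a-t|\le\frac18$, and there are no other complementary solutions. The one belonging to $t$ has $u_0=0$ if and only if $\mu(t)=1$.

*Proof.* At a complementary solution all reporting variables vanish, by Lemma 4, and every worker has $Z_jW_j=0$. Under these conditions (9) determines the workers' variables recursively from $(a,b)$, giving an $\epsilon$-evaluation. Then (10) determines the sensors' $W_i$. It remains to solve (11).

Consider the three clips displayed in $H_1$ and $H_2$. By (5), their outer gates have $\hat\alpha\le-L$, and so have value exactly 0. Thus $\hat H_2=b$, which fixes $b=\eta''$. Also $\hat H_1$ is a function of $a$ alone, and is within $\frac1{16}$ of $S(a)$. By (S1) and (S2), any root of $\hat H_1=\eta'$ is within $\frac18$ of a node.

On the interval $|a-t|\le\frac14$, the right side of (9) has constant sign for each gate of $S$, by (S3). The same holds for the last gate of $H_1$, whose argument is near 5. So $\hat H_1$ is affine on this interval. It is at least $\frac3{16}$ at one end and at most $-\frac3{16}$ at the other. Hence the interval contains exactly one root.

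Conversely, take this root and the $u$ that it determines. All inputs lie in $[-8L,8L]$, so the last computation in the proof of Lemma 3 shows that the sensors' $W_i$ are positive. Thus $u$ solves the first system. It has at most one positive variable in each cell, and at least $6g$ in all, so it has exactly one in each cell.

Complementarity now forces $y_i=1$ if $Z_i>0$ and $y_i=0$ if $W_i>0$. Then $y_6=y_9=0$, so all $V_i$ are positive and $v$ is feasible.

Finally, $Z_0-W_0$ is within $\frac18$ of $\mu(t)-\frac12$, and $u_0=W_0$. ∎

We can now prove:

**Theorem 2.** There is an absolute constant $C$ with the following property. Suppose a marked diagram with $d$ labels and $N$ nodes is computed by a circuit with $g_0$ gates, and
$$d\ge C(g_0+\log dN).$$
Then the diagram is realized by a game, and the diagram and its marking are realized by an LCP of order $d-1$. Both can be constructed, and the solution belonging to any given node computed, in time polynomial in $d$ and the encoding length of the circuit.

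*Proof.* Choose $C$ so that $d\ge18g$, and number the complementary solutions as in Lemma 5. Let $f<f'=\pi_\ell(f)$. The $\ell$-a.c. path from solution $f$ is a continuous curve of $\ell$-a.c. solutions. By Lemmas 3(a) and 4 it satisfies the hypotheses of Lemma 2. It ends at a different complementary solution, where $s=0$. By Lemmas 2 and 5, this is solution $f'$.

Now apply Lemma 1 to solution 0, which has $u_0>0$ because $\mu(0)=0$. All constants used have polynomial length, and the proof of Lemma 5 shows how to compute each solution. ∎

## 5. Some Classes of Graphs

To apply Theorem 2 to arbitrary diagrams we must store a table in few gates. We use the bit-extraction method of [3, 4], and include the argument in the form we need.

**Lemma 6.** Any map from $\{0,\ldots,J-1\}$ to $\{0,\ldots,2^m-1\}$ is computed by a circuit with $O((mJ)^{1/3}+m)$ gates.

*Proof.* Let $P$ be the least power of 2 with $P^3\ge mJ$, and $Q\ge1$ the least power of 2 with $P^2Q\ge J$. Then $mQ\le\max(m,2P)$. Pad the table with zeros to length $P^2Q$.

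Extract the binary digits of the input as in §3, and split them into numbers $x_1,x_2<P$ and $x_3<Q$. The indicator $\chi(x_r=i)$ takes one gate, since it is the positive part of 1 minus the number of digits in which $x_r$ and $i$ differ.

Concatenate the $Q$ entries with $(x_1,x_2)=(i,j)$ into one integer $\omega_{ij}<2^{mQ}$. Then
$$\omega_{x_1x_2}=\sum_j\Big(\sum_i\omega_{ij}\,\chi(x_1=i)-2^{mQ}\big(1-\chi(x_2=j)\big)\Big)^+,$$
which takes $P$ more gates. Extract the $mQ$ digits of this number. Each of the $Q$ entries is linear in these digits, and $Q$ more gates select entry $x_3$ in the same manner. The total is $O(P+mQ)$. ∎

For the opposite bound we count sign patterns, as Goodman and Pollack [7] did for polytopes. We use the following form of Warren's theorem [21]; see [2].

**Theorem 3.** If $r\ge\nu$, then $r$ real polynomials of degree at most $\Delta\ge1$ in $\nu$ variables take at most $(22\Delta r/\nu)^\nu$ sign patterns in $\{-,0,+\}^r$.

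Our main result is:

**Theorem 4.** There is a constant $c>0$ such that the following hold for all sufficiently large $d$.

a) Every diagram with $d$ labels and $N\le cd^2/\log d$ nodes is realized by a non-degenerate game with $d$ pure strategies in all. It is also realized, with any given marking, by a non-degenerate LCP of order $d-1$.

b) For each even $N\ge3d^2/\log d$, the fraction of diagrams with $d$ labels and $N$ nodes that are realized by a game or an LCP is at most $2^{-d^3/2}$.

*Proof.* For (a), apply Lemma 6 to the tables of $\pi_\ell(t)$ and $\mu(t)$, indexed by $\ell N+t$. If $c\le1$ then $\log N\le2\log d$, so we obtain a circuit with
$$g_0=O\big((dN\log N)^{1/3}+\log N\big)=O(c^{1/3}d+\log d).$$
For small $c$ and large $d$, Theorem 2 applies.

For (b), it is enough to consider LCP's, by Lemma 1(b) (interchange $u$ and $v$ if necessary). The augmented matrix of (3) is $d\times(2d+1)$ and contains an identity matrix. By Cramer's rule, the signs of its maximal minors determine the feasible bases, and hence the reduced graph. These minors are at most $2^{2d+1}$ polynomials of degree at most $d$ in the other $d^2+d$ entries. By Theorem 3 there are at most $2^{(2+o(1))d^3}$ reduced graphs.

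Put $h=N/2$. There are $(h!)^d$ diagrams. Each reduced graph accounts for at most $N!\le4^h(h!)^2\le(h!)^3$ of them. Since $h\ge\frac32d^2/\log d$, we have $\log h!\ge(3-o(1))d^2$. The fraction realized is therefore at most
$$2^{(2+o(1))d^3}/(h!)^{d-3}\le2^{-(1-o(1))d^3}.\qquad ∎$$

Diagrams with a simple description can be far larger than those in (a). This has the following consequences for Todd's algorithms.

**Theorem 5.**

a) There is a constant $c'>0$ such that, for all large $n$, some non-degenerate LCP of order $n$ has a connected reduced graph and exactly one solution, and every route from the initial solution to it uses at least $2^{c'n}$ almost complementary paths.

b) It is PSPACE-complete to decide whether algorithm 1 succeeds on a non-degenerate LCP. This holds even if the LCP has exactly one solution, and Lemke's algorithm and algorithm 2 both fail on it.

c) It is PSPACE-complete to decide whether algorithm 2 succeeds on a non-degenerate LCP. The same is true of deciding whether a given equilibrium of a non-degenerate game lies in the component of the initial solution.

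*Proof.* For (a), let $N=2^m$. Let $\pi_0$ pair $2x$ with $2x+1$, and let every other label pair $2x+1$ with $2x+2$ modulo $N$. Mark only the node $N/2$, which is at distance $N/2$ from node 0. This diagram is computed with $O(m+\log d)$ gates, so Theorem 2 allows $m$ to be a fixed positive multiple of $d$, rounded down.

The problems in (b) and (c) are in PSPACE. Algorithm 2 can simply be run, and the other two are reachability questions in a graph of bases whose edges can be recognized in polynomial time.

For hardness, take a directed graph on binary strings of a fixed length, with in-degrees and out-degrees at most one, given by Boolean circuits for successor and predecessor. Suppose vertex 0 has no predecessor. It is PSPACE-hard to decide whether a given vertex other than 0 lies on the path from 0: take the configuration graph of a reversible polynomial-space machine ([5]; cf. [13, Theorem 2]).

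Take two copies of each vertex. Let $\rho$ move forward in the first copy and backward in the second, changing copies when the move is impossible. Then $\rho$ is a permutation, and it and its inverse have circuits of polynomial size. Numbering the copies suitably, the question becomes whether a given $x^*\neq0$ lies on the cycle of $\rho$ through 0.

Let $\pi$ pair $2x$ with $2x+1$, and let $\pi'$ pair $2x+1$ with $2\rho(x)$. Mark only $2x^*$. If both pairings are used, and no others, the marked node is in the component of 0 exactly when the answer is yes. A Boolean gate costs at most one of our gates, since $x\wedge x'=(x+x'-1)^+$ and negation is affine. So Theorem 2 applies to both of the following diagrams, with an even $d$ of polynomial size.

For (b), set $\pi_0=\pi_1=\pi$, and $\pi_\ell=\pi'$ for $\ell\ge2$. Algorithm 1 succeeds exactly when the answer is yes. Algorithm 2 goes to an odd node and back $d/2$ times and gives up, and Lemke's algorithm fails with its first path. The game realizing this diagram proves the second assertion of (c).

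For the first assertion of (c), set $\pi_0=\pi$, and $\pi_\ell=\pi'$ for $\ell\ge1$. A round of algorithm 2 now leads from $2x$ to $2\rho(x)$, visiting no other node except $2x+1$. So the algorithm succeeds exactly when the answer is yes. ∎

## 6. Discussion

Theorem 4 separates two ranges. Up to a constant times $d^2/\log d$ solutions, the index is the only restriction on the reduced graph. Knowing where $d-1$ of the labels lead then tells us nothing about the last one, except that it reverses signs. Beyond a larger constant times $d^2/\log d$ there are further restrictions, because there are too few combinatorially distinct linear systems.

Our proof of (b) names no excluded diagram, and Theorem 2 indicates why one may be hard to exhibit. Suppose a family of excluded diagrams has $N$ bounded by a polynomial in $d$. Then $\pi_\ell(t)$, a function of $O(\log d)$ binary digits, requires Boolean circuits of size $\Omega(d)$. An explicit family would therefore give an exponential lower bound on circuit size.

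Three matters are left open. We have not determined the best constants in Theorem 4. Our games are $6g\times(d-6g)$ with $d\ge18g$, and the construction decides which labels belong to which player, so we do not claim the result for square games. Finally, our matrices have entries of very different magnitudes, and we have not placed them in any of the usual classes. It would be interesting to know which of those classes restrict the reduced graph, and in particular which make it connected, since algorithm 1 is then certain to find a solution if there is one.
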